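# Rounding node set-up variables for all demands at once in fixed-charge networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study single-commodity fixed-charge flows in an undirected network. Supply nodes have set-up variables and hard capacities, demands are splittable, and each edge receives any number of modules of a common capacity, which is at most every node capacity. We prove that a fractional set-up vector can be rounded without knowing the demands. The set-up cost grows by at most a constant factor. For every demand vector and every admissible module capacity, the cheapest network then costs at most a constant times the value that the convex hull gives to the fractional vector. This yields constant-factor approximation algorithms, with no capacity violation, for stochastic and min-max design over any explicit list of demand scenarios sharing the node set-ups. Metric facility location with hard capacities is included, and for that problem we also allow client-dependent transport rates.

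**Keywords** Mixed integer sets · Node set-up variables · Fixed-charge networks · Stochastic facility location

## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph with rational lengths $\ell_e\ge0$, and let $N\subseteq V$ be a set of facilities with integer capacities $d_v>0$. The mixed integer sets studied here are

$$
X(b,c)=\left\{(x,z,y)\in\mathbb R_+^{2|E|}\times\mathbb Z_+^{E}\times\{0,1\}^N\ \middle|\ 
\begin{array}{ll}
0\le b_v+\sum_{w}(x_{vw}-x_{wv})\le d_vy_v, & v\in V\\[2pt]
x_{vw}+x_{wv}\le c\,z_{vw}, & vw\in E
\end{array}\right\},
$$

where $d_vy_v$ is read as $0$ for $v\notin N$. A *scenario* is a pair $(b,c)$ consisting of demands $b\in\mathbb Z_+^V$ and an integer module capacity with

$$1\le c\le d_v\quad\text{for all } v\in N. \tag{1}$$

Variable $y_v$ is the set-up of node $v$, and $z_e$ counts the modules on edge $e$, each costing $\ell_e$. We write $P(b,c)$ for the convex hull of $X(b,c)$ and define

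$$Q(y;b,c)=\min\{\ell z \mid (x,z,y)\in P(b,c)\},$$

with value $+\infty$ if there is no such point. When $y$ is the incidence vector of $A\subseteq N$ we write $Q(A;b,c)$. This is the cost of the cheapest network that supplies $b$ from $A$. For $c=1$ it is the transportation cost of metric capacitated facility location.

Padberg et al. [10] introduced the flow cover inequalities for a single fixed-charge node. Agra and Doostmohammadi [1] added the node set-up variable, assuming arc capacities below the node capacity, and described the convex hull for constant arc capacities. They proposed carrying such results over to lot-sizing, inventory-routing and network design models.

In many of these models a node set-up is a long-term decision, such as a plant or a supplier contract. Arc set-ups, such as vehicle trips, are chosen again for each period or demand realization. The feasible region then consists of many sets $X(b,c)$ linked through $y$. We ask how much is lost by convexifying these sets one at a time.

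A single scenario is well understood from the approximation viewpoint. For $c=1$, Pál et al. [11] obtained a constant factor by local search, and An et al. [2] obtained one by rounding a strengthened relaxation. Ravi and Sinha [13] treated general $c$ with uncapacitated facilities. Zhao and Xiao gave constant factors for limited supplies with uncapacitated edges [18], and for modules with hard facility capacities [19]. With many scenarios, constant factors are known for uncapacitated facility location [14, 15]. We know of no such result for hard capacities, even when $c=1$. The rounding in [2] chooses its facilities according to the demands, and choices made for different scenarios cannot simply be united.

**Example 1** Let $\ell=0$. For $k=1,\dots,m$, facility $k$ has capacity $2^k$ and set-up cost $m+k$, and scenario $k$ has total demand $2^k$. The optimum for scenario $k$ opens facility $k$. The union of these optima costs more than $m^2$, whereas facility $m$ serves every scenario at cost $2m$.

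Our main result is that one rounding works for all scenarios.

**Theorem 1** *There are an absolute constant $C$ and a deterministic polynomial algorithm that, given $G,\ell,d$, set-up costs $f\in\mathbb Q_+^N$ and a rational $y\in[0,1]^N$, returns $A\subseteq N$ with $f(A)\le C\,fy$ and*

$$Q(A;b,c)\le C\,Q(y;b,c)\qquad\text{for every scenario }(b,c)\text{ satisfying (1).}$$

In particular, consider minimizing $fy+\sum_kw_k\,\ell z^k$, with $w\ge0$, over any number of scenarios. The single-scenario hulls give a bound within the factor $C$ of the optimum. This is the bound of dual decomposition [4], and it uses no inequality that links different scenarios.

Section 2 collects the tools and splits a scenario into connected subproblems. Section 3 constructs $A$, and Section 4 proves Theorem 1. Section 5 derives the approximation algorithms, and Section 6 lists open questions. The constants are large, and we do not try to optimize them.

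## 2 Properties of $P(b,c)$

When a scenario is fixed we measure flow in units of $c$. Thus $c=1$, and $d_v\ge1$ on $N$. Nodes with positive demand are *clients*. A node that is both a client and a facility is treated as two objects at distance zero. We write $\ell(i,j)$ for the shortest path distance and $\delta(S)$ for the set of edges leaving $S$. The notation $O(\cdot)$ hides absolute constants.

We use the following known results.

* **(K1)** Metric facility location with hard capacities and splittable demands has a deterministic polynomial constant-factor approximation [11].
* **(K2)** Given nonnegative node weights, a root and a quota, a shortest tree that contains the root and has weight at least the quota can be approximated within a factor 3 in polynomial time (see [7]).
* **(K3)** Let $z\in\mathbb Q_+^E$ and $p\in[0,1]^V$ satisfy $z(\delta(W))\ge p_v$ whenever $v\in W$ and $j_0\notin W$. Then there is a random tree through $j_0$, of expected length at most $2\ell z$, that contains each $v$ with probability at least $p_v$. This is the arborescence packing theorem of [3, 12] applied to the bidirected graph.
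* **(K4)** A fractional assignment of jobs of size at most $s$ to machines can be made integral in polynomial time, without increasing its cost and increasing each load by at most $s$ [16].
* **(K5)** Let $\mathcal S_1,\dots,\mathcal S_m$ be finite sets of nonnegative rational vectors of polynomial encoding length. Suppose nonnegative linear functions can be minimized over each of them within a factor $\alpha$ in polynomial time. Consider a feasible minimization LP in variables $v\ge0$ with a nonnegative objective, explicit constraints, and the requirement that specified subvectors $v^k$ dominate points of $\operatorname{conv}\mathcal S_k$. Then one can compute in polynomial time a vector $v$ that satisfies the explicit constraints and has value at most the optimum, together with convex combinations of members of $\mathcal S_k$ dominated by $\alpha v^k$.

Statement (K5) is the approximate separation method of [6, 9]. One runs the ellipsoid method on the dual of the LP in which $v^k$ is replaced by $\alpha v^k$. Any accepted point gives a dual solution of the original LP with the same value, so the generated columns suffice.

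An *assignment* $a$ gives the amount $a_{ij}$ that client $j$ receives from facility $i$. Its cost is $\ell(a)=\sum\ell(i,j)a_{ij}$, and the *load* of $i$ is $\sum_ja_{ij}$. A *plan* is an assignment together with a tree $T$ that contains all $i$ and $j$ with $a_{ij}>0$. Its cost is $\ell(T)+\ell(a)$.

**Proposition 1** *The loads and deliveries of a plan can be realized with modules costing at most twice the cost of the plan.*

*Proof* Route the net supplies along $T$, and split each edge flow into its integer and fractional parts. The fractional parts need one module per edge of $T$. The remaining net supplies are integral and can be routed at linear cost at most $\ell(a)+\ell(T)$. An integral minimum cost flow routes them with modules of at most that cost. ∎

The next two propositions reduce a scenario to subproblems that are each solved by one plan. A reduction of this local-to-global kind appears in [18]. The *core* of a member $S$ of a laminar family is $S$ minus all members properly contained in $S$.

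**Proposition 2** *Given $\bar z\in\mathbb Q_+^E$ and $\eta>0$, one can compute in polynomial time a laminar family $\mathcal F$ whose cores are nonempty and partition $V$, and trees $T_S$ spanning the cores, such that*

$$\bar z(\delta(S))\le\eta\quad(S\in\mathcal F),\qquad \sum_{S\in\mathcal F}\ell(T_S)\le 2\ell\bar z/\eta .$$

*Proof* We use the growth and pruning procedure of Goemans and Williamson [8]. Start from the empty forest, and call a component $S$ active if $\bar z(\delta(S))>\eta$. Raise variables $\mu_S$ of all active components uniformly. When an edge $e$ leaving an active component satisfies $\sum_{S:e\in\delta(S)}\mu_S=\ell_e$, add it to the forest. Stop when no component is active.

Let $\mathcal D$ be the laminar family of sets that were inactive components at some time. Initialize $\mathcal F$ with the final components. While some $S\in\mathcal D$ has exactly one forest edge in $\delta(S)$, delete that edge and add $S$ to $\mathcal F$.

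The components of the forest remain the cores of $\mathcal F$. To see this, let the deleted edge lie in the core $K$ of $S_0$. Since $K$ meets both $S$ and its complement, $S_0$ is the smallest member of $\mathcal F$ containing $S$. Deleting the edge and adding $S$ therefore both replace $K$ by $K\cap S$ and $K\setminus S$.

At any time of the growth phase, the final edges between current components form a forest on these components with no inactive leaf. Hence the active components have average degree at most 2, and the final forest has length at most $2\sum\mu_S$. Finally, $\eta\sum\mu_S\le\sum\mu_S\bar z(\delta(S))\le\ell\bar z$. ∎

We always process $\mathcal F$ in an order in which each member follows its subsets. Given $(x,z,y)\in X(b,c)$, call $S\in\mathcal F$ *cut* if $z(\delta(S))\ge1$. For an uncut $S$, its *region* $V_S$ is $S$ minus the uncut members properly contained in $S$. The regions are pairwise disjoint.

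**Proposition 3** *Suppose each member $S'$ preceding $S$ has a plan of cost at most $\kappa_{S'}$ that serves all or part of the demand of its core from facilities in $S'$. Let $u\ge0$ be the capacities left by these plans. If $S$ is uncut in $(x,z,y)\in X(b,c)$, then the whole demand of its core has a plan that uses only facilities of $V_S$, has loads at most $u_iy_i$, and costs at most*

$$\ell(T_S)+2\sum_{e\subseteq V_S}\ell_ez_e+\sum\{\kappa_{S'}: S'\text{ is cut and its core lies in }V_S\}. \tag{2}$$

*Proof* No edge with $z_e>0$ leaves $V_S$. Decomposing $x$ into paths therefore gives an assignment $a^*$ of all demand in $V_S$ to facilities in $V_S$, with $\ell(a^*)\le\sum_{e\subseteq V_S}\ell_ez_e$. An earlier member that meets $V_S$ is cut and has its core in $V_S$. Let $a'$ be the part of the earlier assignments that uses facilities in $V_S$.

Send $a^*_{ij}$ from $j$ to $i$, and $a'_{ij}$ from $i$ to $j$. Every client has nonnegative net outflow, equal to $b_j$ on the core of $S$. The net inflow of facility $i$ is at most $u_iy_i$. Decompose this flow, and assign the demand of the core to the ends of the paths that start there. By the triangle inequality this costs at most $\ell(a^*)+\ell(a')$.

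The ends of these paths are connected to $T_S$ through the edges inside $V_S$ with $z_e>0$ and the trees of the earlier plans involved. Adding these lengths gives (2). ∎

## 3 Rounding the node set-up variables

Fix $y\in[0,1]^N$ and put $\varepsilon=1/2560$. The facilities in $L=\{i\in N\mid y_i<\varepsilon\}$ are *light*, and the others are *heavy*. For $i\in L$, let $R_i$ be the smallest radius for which

$$N_i=\{k\in L\mid d_k\ge d_i,\ \ell(i,k)\le R_i\}$$

satisfies $y(N_i)\ge1/64$. Put $R_i=\infty$ if no radius works, and let $L^*=\{i\in L\mid R_i<\infty\}$. These radii do not depend on any demand.

We first show that the fractional capacity $y_id_i$ of each $i\in L^*$ can be moved to an open facility within distance $O(R_i)$, with much room to spare. The proof combines a multiscale form of the clustering in [17] with the shifting of groups in [16].

**Proposition 4** *One can compute in polynomial time a set $A\supseteq N\setminus L$ with $f(A)\le2624\,fy$ and a map $\pi:L^*\to A\cap L$ such that*

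$$\ell(i,\pi(i))\le48R_i\quad(i\in L^*),\qquad \sum_{i:\pi(i)=o}y_id_i\le d_o/320\quad(o\in A\cap L).$$

*Proof* We first find $H\subseteq L$ with $f(H)\le64\,fy$ such that each $i\in L^*$ has a *hub* $h\in H$ with $d_h\ge d_i$ and $\ell(i,h)\le24R_i$.

Let $\sigma_i$ be the power of 4 with $R_i\le\sigma_i<4R_i$. If $R_i=0$, take instead a power of 4 for which $6\sigma_i$ is below every positive distance. Scan $L^*$ by nondecreasing $\sigma_i$, breaking ties by nonincreasing $d_i$. *Keep* $i$ unless some previously kept $k$ has $d_k\ge d_i$ and $\ell(i,k)\le4\sigma_i$. When $i$ is kept, let $W_i$ be the union of $N_i$ and all earlier sets $W_k$ that meet $N_i$. By induction, these sets form a laminar family.

We claim that $W_i$ lies within distance $2\sigma_i$ of $i$. Assume this for the earlier sets. An earlier kept $k$ with $\sigma_k=\sigma_i$ has $d_k\ge d_i$, so $\ell(i,k)>4\sigma_i$ and $W_k$ misses $N_i$. Every other earlier $W_k$ has diameter at most $4\sigma_k\le\sigma_i$. The claim follows.

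If $k$ was kept before $i$ and $W_k\subseteq W_i$, then $\ell(i,k)\le2\sigma_i$, because $k\in W_k$. Since $i$ was kept, $d_k<d_i$. Thus the values $d_i$ increase towards the roots in the forest of the laminar family. Consider

$$\min\Big\{fw\ \Big|\ \sum_{v\in W_i:\ d_v\ge d_i}w_v\ge1\ \text{ for all kept } i,\quad w\in\mathbb R_+^L\Big\}.$$

The restriction of $64y$ to $L$ is feasible. For fixed $v$, the sets containing $v$ form a path towards a root, and those with $d_i\le d_v$ form an initial segment of that path. The constraint matrix is therefore a network matrix, and there is an optimal $0/1$ solution. Let $H$ be its support. A kept $i$ has a hub within $2\sigma_i$. Any other $i\in L^*$ uses the hub of the facility that excluded it, which is within $6\sigma_i$. So $H$ is as required.

Now fix $h\in H$ and an integer $t\ge0$. List the facilities with hub $h$ and capacity in $(2^{-t-1}d_h,\,2^{-t}d_h]$ by nondecreasing distance from $h$. Cut the list into consecutive groups, closing a group as soon as its $y$-sum reaches $\varepsilon$. Each group has $y$-sum below $2\varepsilon$, and only the last can be below $\varepsilon$.

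Open the cheapest member of each group that reaches $\varepsilon$. Let $\pi$ send the first group to $h$, and each later group to the facility opened in the preceding group. Then $\ell(i,\pi(i))\le2\ell(i,h)\le48R_i$.

Let $A$ consist of these opened facilities, the hubs and the heavy facilities. The groups are disjoint, so $f(A)\le(1/\varepsilon+64)fy$. As a hub, $o$ receives at most $\sum_t2\varepsilon\,2^{-t}d_o=4\varepsilon d_o$. As the opened member of its group it receives at most $2\varepsilon\cdot2d_o$. The total is at most $8\varepsilon d_o=d_o/320$. ∎

The next observation will show that a client who relies on light facilities can afford their radii.

**Proposition 5** *Let $\varphi\in\mathbb R_+^L$ satisfy $\varphi_i\le8y_i$ and $\varphi(L)\ge1/4$, and let its support lie within distance $D$ of some node. Then there is a probability vector $\psi\le8\varphi$ supported on facilities with $R_i\le2D$.*

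*Proof* Let $U$ be the part of the support where $R_i>2D$. If $U\ne\emptyset$, take $i\in U$ of least capacity. All of $U$ lies within $2D$ of $i$, so $y(U)<1/64$ by the definition of $R_i$. Hence $\varphi(U)<1/8$. Delete $U$ and normalize. ∎

## 4 Serving an arbitrary scenario

A *draft* for a client set $J$ consists of two parts:

* a plan that uses only heavy facilities and whose tree contains $J$;
* a collection of *parcels*, where parcel $k$ is a further portion of the demand of $J$, with volume $v_k\le1/2$, a base $j_k\in J$ and a probability vector $\psi_k$ on $L^*$.

The cost of the draft is the cost of its plan, plus the transportation cost of gathering every parcel at its base, plus

$$\sum_k\sum_i\psi_{ki}\big(\ell(j_k,i)+R_i\big).$$

The *virtual load* of $i\in L^*$ is $\sum_kv_k\psi_{ki}$.

**Proposition 6** *Suppose a collection of drafts puts total virtual load at most $160y_id_i$ on each $i\in L^*$. Then, in polynomial time, the parcels can be assigned to $A\cap L$ within the capacities, so that the drafts become plans of at most 72 times their total cost.*

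*Proof* Assign the fraction $\psi_{ki}$ of parcel $k$ to $\pi(i)$. Each $o\in A\cap L$ gets load at most $d_o/2$. Charge $\ell(j_k,o)$ for assigning the whole parcel $k$ to $o$, and note that $\ell(j_k,\pi(i))\le48(\ell(j_k,i)+R_i)$.

By (K4) there is an integral assignment of no greater charge, with loads at most $d_o/2+1/2\le d_o$. This is where (1) is used. Join each base to its facility $o$ by a shortest path. Apart from the gathering cost, this adds at most $\frac32\ell(j_k,o)$ to the cost of the plan. ∎

We now construct drafts. The matching and the alternating paths in Step 1 below are adapted from An et al. [2].

**Proposition 7** *Let $J$ be a set of clients and $j_0\in J$. Let $I\subseteq N$ have capacities $u$, with $u_i=d_i$ for light $i$. Let $a$ be a random assignment of all demand of $J$ to $I$ within these capacities, with finitely many outcomes. Let $m_i$ be the mean load of $i$, and $p_i$ the probability that its load is positive. Suppose that $p_i\le4y_i$ for light $i$, and that $z\in\mathbb Q_+^E$ satisfies, for all $W\not\ni j_0$,*

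$$z(\delta(W))\ge p_i\ \ (i\in I\cap W),\qquad z(\delta(W))\ge1\ \text{ if }W\cap J\ne\emptyset. \tag{3}$$

*Put $\Lambda=\ell z+\mathbb E\,\ell(a)$. Then there is a draft of cost $O(\Lambda)$ that uses only $I$ and covers all but at most 18 units of the demand of $J$. Its loads are at most $u_i$ and its virtual loads are at most $32m_i$. It can be found in polynomial time if the distribution is listed.*

*Proof* Let $B$ be the set of heavy $i\in I$ with $p_i\ge1/32$. Apply Proposition 2 to $z$ with $\eta=1/64$. By (3), no member of the resulting family separates $J\cup B$. Hence this set lies in one core, and so on a tree $T_0$ of length $O(\Lambda)$.

*Step 1: the demand served by $B$.* Let $\bar a=\mathbb E\,a$. Take a partial assignment $g$ to $B$ of maximum volume, subject to the demands, the capacities and $g_{ij}\le4\bar a_{ij}$. This is a maximum flow problem. Let $J'\subseteq J$ and $B'\subseteq B$ be the nodes on the source side of a minimum cut, with the source adjacent to the clients. Then:

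* the clients outside $J'$ are fully served by $B\setminus B'$;
* the facilities in $B'$ are filled by clients in $J'$;
* $g_{ij}=4\bar a_{ij}$ for $j\in J'$ and $i\in B\setminus B'$.

Discard the entries of the third kind and keep the rest of $g$, at cost at most $4\ell(\bar a)$. Client $j\in J'$ is left with demand

$$r_j=b_j-\sum_{i\in B'}g_{ij}\ \ge\ 4\sum_{i\in B\setminus B'}\bar a_{ij}. \tag{4}$$

For an outcome $a$, send $a_{ij}$ from each $j\in J'$ to $i$, and $g_{ij}$ from each $i\in B'$ to $j$. The net outflow is $r_j$ at $j$ and is nonnegative on $B'$. A path decomposition thus carries $r_j$ units from $j$ to facilities outside $B'$. If a path ends in $B\setminus B'$, stop it at its last client instead.

Let $s_{ij}$ be the mean amount from $j$ that ends at facility $i\notin B$, and $t_{jk}$ the mean amount from $j$ that is stopped at client $k$. Then $\sum_is_{ij}+\sum_kt_{jk}=r_j$. Moreover,

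$$s_{ij}\le p_ir_j,\qquad \sum_js_{ij}\le m_i,\qquad \sum_jt_{jk}\le r_k/4,$$

where the last bound follows from (4). The triangle inequality gives

$$\sum\ell(i,j)s_{ij}+\sum\ell(j,k)t_{jk}\le5\ell(\bar a).$$

Ignore clients with $r_j=0$, which neither send nor receive anything. Call $j$ *good* if $\sum_is_{ij}\ge r_j/2$. Initially $j$ holds $r_j$. In each round, a good client sends what it holds to facilities in proportion to $s_{ij}$. Any other client forwards what it holds to clients in proportion to $t_{jk}$.

If every $j$ holds at most $\gamma r_j$, then $k$ receives at most $2\gamma\sum_jt_{jk}\le\gamma r_k/2$. So all demand reaches facilities in the limit, and the total $r'_j$ handled by $j$ is at most $2r_j$. These totals solve a linear system. The amount forwarded from $j$ to $k$ is at most $4t_{jk}$. A good client uses fractions $\varphi_{ij}=s_{ij}/\sum_{i'}s_{i'j}$, which satisfy

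$$\varphi_{ij}\le2p_i,\qquad r'_j\varphi_{ij}\le4s_{ij}. \tag{5}$$

All these movements cost $O(\Lambda)$. Below we always trace forwarded demand back to its original client, which by the triangle inequality does not increase the total cost.

*Step 2: the light facilities.* Consider a good $j$ with $\sum_{i\in L}\varphi_{ij}\ge1/2$, and let $D_j=\sum_i\varphi_{ij}\ell(i,j)$. The light facilities within $4D_j$ of $j$ carry a fraction of at least $1/4$, and $\varphi_{ij}\le8y_i$ by (5). Redistribute all of $r'_j$ by the vector of Proposition 5. Every facility used has $\ell(i,j)+R_i\le12D_j$.

Since $\sum_jr'_jD_j=O(\Lambda)$, we obtain an assignment $a^L$ to $L^*$ with loads at most $32m_i$ and

$$\sum a^L_{ij}\big(\ell(i,j)+R_i\big)=O(\Lambda). \tag{6}$$

Every other good client rescales its fractions onto the heavy facilities outside $B$. Such a facility gets a load $w_i\le8m_i\le8p_iu_i$, and the cost is $O(\Lambda)$.

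*Step 3: the heavy facilities outside $B$.* We group these facilities into *depots*, each with capacity at least 1 and a *price*. A facility with $u_i\ge1$ is a depot of price 0. Call the others *small*.

While the ungrouped small facilities have total capacity at least 1, apply (K2) with every root. This gives a tree covering ungrouped small capacity at least 1, at most three times as long as the shortest such tree. The ungrouped small facilities on it form a depot, whose price is the length of the tree.

The construction has the following property.

(∗) If a set of small facilities lies on a tree of length $\lambda$, then its members that are not in depots of price at most $3\lambda$ have total capacity less than 1.

Otherwise some depot would take one of these members, and the first to do so would have price at most $3\lambda$.

Take the random tree given by (K3). Select small facilities on it at random, so that $i$ is selected with overall probability exactly $p_i$. Put the amount $w_i/p_i\le8u_i$ on each selected $i$; its mean is $w_i$. Order the selected facilities along a walk at most twice as long as the tree. Cut this sequence into pieces of capacity in $[2,3)$ and a remainder of capacity below 2. Abandon the amount on the remainder, which is at most 16.

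In a piece whose stretch of the walk has length $\lambda$, move the whole amount to the members in depots of price at most $3\lambda$, in proportion to capacity. By (∗) these members have more than half the capacity of the piece, so each gets at most $16u_i$. At most 24 units are involved, and distance moved plus price is at most $4\lambda$ per unit.

Now average over the outcomes. A small facility gets at most $16p_iu_i\le u_i/2$, and a facility with $u_i\ge1$ keeps $w_i\le u_i/4$. The load of each depot is thus at most half its capacity, hence at most the integer part of its capacity.

We have shown that all but 16 units of this part of the demand can be assigned to depots, within the integer parts of their capacities, at total distance plus price $O(\Lambda)$. Here distance is measured to the nearest member of the depot. Linear programming finds such an assignment.

*Step 4: the draft.* Order $J$ along a walk of length at most $2\ell(T_0)$. Cut the demand assigned to depots into consecutive portions of volume 1, abandoning the last one if it is incomplete. Gathering each portion at its first client costs at most $2\ell(T_0)$ in total.

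The portions have a fractional assignment to depots with integer capacities, at total distance plus price $O(\Lambda)$. So they have an integral one that is no more expensive. For each portion, add to $T_0$ a shortest path to its depot and the tree of that depot. Spread the portions over the members of their depots within the capacities. Together with the kept part of $g$, this gives a plan of cost $O(\Lambda)$.

Cut the demand assigned by $a^L$ in the same way into parcels of volume $1/2$. The base of a parcel is its first client, and $\psi_k$ records the proportions in which $a^L$ serves it. By (6) the parcels cost $O(\Lambda)$. The abandoned volume is at most $16+1+1/2$. ∎

*Proof of Theorem 1* Let $A$ be given by Proposition 4. Fix a scenario with $Q(y;b,c)<\infty$. Write an optimal point of $P(b,c)$ as the mean of a random point of $X(b,c)$. Its mean set-up vector is $y$, and its mean module vector $\bar z$ has $\ell\bar z=Q(y;b,c)$.

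Apply Proposition 2 to $\bar z$, with a constant $\eta\le1/2$ to be fixed below. Each member of $\mathcal F$ is cut with probability at most $\eta$. We construct in turn, for each $S\in\mathcal F$, a draft of cost $\kappa_S$ that covers all demand of its core and whose plan uses only facilities in $S$. If the core has no demand, the draft is empty.

Let $J$ be the clients of the core, fix $j_0\in J$, and let $u$ be the capacities left by the plans of the earlier drafts. These plans do not use light facilities. Each outcome in which $S$ is uncut yields a plan for $J$ by Proposition 3. Let $\Lambda_S$ be the mean of the bound (2), given that $S$ is uncut.

Condition on the event that $S$ is uncut and (2) is at most $2\Lambda_S$. This event has probability at least $1/4$. Let $p_i^S$ and $m_i^S$ be the resulting probabilities of use and mean loads. In each outcome a facility lies in at most one region, and it is used only if it is open. Hence

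$$p_i^S\le4y_i,\qquad \sum_{S\in\mathcal F}m_i^S\le4y_id_i. \tag{7}$$

The mean incidence vector of the trees of the conditioned plans satisfies (3). Proposition 7, with $I=N\cap S$, gives a draft of cost $O(\Lambda_S)$ that leaves a volume $q\le18$ uncovered.

To cover it, let $M$ be the total load on light facilities in the conditioned random plan, and let $M^*$ be its least possible value. Add to the draft the tree of a plan that attains $M^*$. The heavy facilities used by that plan have total capacity at least $b(J)-M^*$, and the draft puts at most $b(J)-q$ on them. They can therefore take all but $\min\{q,M^*\}$ of the uncovered demand, at distance at most $2\Lambda_S$.

If $M^*>0$, define $\varphi_i=\mathbb E[(\text{load of } i)/M]$ for $i\in L$. This is a probability vector supported within $2\Lambda_S$ of $j_0$, with $\varphi_i\le p^S_i$ and $M^*\varphi_i\le m_i^S$. Split the remaining demand into at most 36 parcels with base $j_0$, and give them the vector $\psi$ of Proposition 5. They cost $O(\Lambda_S)$ and add at most $8m_i^S$ to the virtual loads.

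The draft is now complete, and its virtual loads are at most $40m_i^S$. Its cost satisfies $\kappa_S\le\beta\Lambda_S$, where $\beta\ge1$ is an absolute constant that does not depend on $\eta$.

Set $\eta=1/(4\beta)$. Each member is uncut with probability at least $1/2$, and the regions are disjoint. Summing (2) gives

$$\sum_S\kappa_S\le\beta\Big(\frac{2\ell\bar z}{\eta}+4\ell\bar z+2\eta\sum_S\kappa_S\Big).$$

Therefore $\sum_S\kappa_S\le2\beta(8\beta+4)\,\ell\bar z$.

By (7), the total virtual load of $i$ is at most $160y_id_i$. Proposition 6 turns the drafts into plans that together serve $b$ from $A$ within the capacities. Proposition 1 then gives $Q(A;b,c)=O(\ell\bar z)$. ∎

## 5 Computational consequences

To find a good fractional vector $y$ we need an approximation algorithm for one scenario. A constant factor for that problem is due to Zhao and Xiao [19]. We derive the form needed here from the preceding propositions, using the round-or-cut method of [5].

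**Proposition 8** *For a feasible scenario satisfying (1) and any rational $f\ge0$, $w\ge0$, the minimum of $fy+w\,\ell z$ over $X(b,c)$ can be approximated within an absolute constant in deterministic polynomial time.*

*Proof* Absorb $w$ into $\ell$. We may assume $z_e\le b(V)$, with $b$ in the original units.

First consider the *connected problem*: serve a client set $J$ by one plan, minimizing its cost plus the set-up costs. Facilities that are already open are free and have arbitrary remaining capacities. The others have their full capacities. Let $\mathrm{OPT}$ be the optimal value.

Consider the LP that minimizes $f\hat y+\ell z+t$, where $z$ satisfies (3) with $\hat y$ in place of $p$, and $(\hat y,t)$ dominates a convex combination of pairs (incidence vector of an open set, its least assignment cost). The cut constraints have a compact flow formulation, and the LP value is at most $\mathrm{OPT}$. By (K1) and (K5), after scaling $z$, we obtain a listed random assignment satisfying (3) with $fp+\ell z+\mathbb E\,\ell(a)=O(\mathrm{OPT})$.

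Apply Proposition 4 to the facilities of this instance, with the vector equal to 1 on those already open and to $p$ elsewhere. Propositions 7 and 6 then serve all but 18 units at cost $O(\mathrm{OPT})$.

Next represent set-up costs by pendant edges. By (K2) we find a tree through $j_0$ that opens capacity at least $b(J)$, at cost at most $3\,\mathrm{OPT}$. Its facilities have room for the remaining units, at distance $O(\mathrm{OPT})$. This gives an $\alpha$-approximation for the connected problem, with $\alpha$ an absolute constant. By re-optimizing, we may take the assignment to be integral in the original units.

Now take any nonnegative point $(\bar z,\bar y)$, and apply Proposition 2 with $\eta=1/(2+2\alpha)$. For each $S\in\mathcal F$ in turn, approximate the connected problem for its core with the capacities left in $S$. Let $\kappa_S$ be the cost found, including set-ups.

If one of these problems is infeasible, Proposition 3 shows that $z(\delta(S))\ge1$ is valid, and $\bar z$ violates it. Otherwise, consider any point $(x,z,y)\in X(b,c)$. For uncut $S$, the cost $\kappa_S$ is at most $\alpha$ times the sum of (2) and $\sum_{i\in V_S}f_iy_i$. Summing and adding the cut members shows that

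$$\sum_S\kappa_S\le\alpha\Big(\sum_S\ell(T_S)+2\ell z+fy\Big)+(1+\alpha)\sum_S\kappa_S\,z(\delta(S)) \tag{8}$$

is valid for $X(b,c)$. If $(\bar z,\bar y)$ satisfies (8), then $\sum_S\kappa_S=O(f\bar y+\ell\bar z)$, and Proposition 1 gives a feasible solution of cost $O(f\bar y+\ell\bar z)$.

Thus every point is either rounded or cut off by a valid inequality whose encoding length is polynomial in the input. For a bound $\Gamma$ on the objective, the ellipsoid method [9] either finds a solution of cost $O(\Gamma)$ or proves that the optimum exceeds $\Gamma$. Binary search on $\Gamma$ finishes the proof. ∎

**Theorem 2** *Let $(b^k,c^k)$, $k=1,\dots,m$, be an explicit list of feasible scenarios satisfying (1), and write $Q_k(A)=Q(A;b^k,c^k)$. Let $f$ and $w_1,\dots,w_m$ be nonnegative and rational. Over the sets $A$ that can serve every scenario, each of the following can be done in deterministic polynomial time, including the construction of the networks and with no capacity violated.*

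1. *Minimize $f(A)+\sum_kw_kQ_k(A)$ within an absolute constant factor.*
2. *Minimize $f(A)+\max_kw_kQ_k(A)$ within an absolute constant factor.*
3. *Given budgets on $f(A)$ and on every $Q_k(A)$ that some set meets, find a solution that exceeds each budget by at most an absolute constant factor.*

*Proof* Use variables $y$ and $t_1,\dots,t_m$. Require $(y,t_k)$ to dominate a convex combination of the pairs (set-up vector, module cost) of solutions of scenario $k$. The objectives and budgets can be expressed linearly in these variables, with one extra variable for the maximum. The resulting LP is a relaxation.

Let $\alpha$ be the constant of Proposition 8. By (K5) we compute $(y,t)$ that has value at most the optimum, or meets the budgets, and such that each $\alpha(y,t_k)$ dominates a convex combination of the required kind.

Put $y'_i=\min\{1,\alpha y_i\}$. Opening more facilities preserves feasibility, so $Q(y';b^k,c^k)\le\alpha t_k$ for all $k$. Theorem 1 gives one set $A$ with

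$$f(A)\le C\alpha\,fy,\qquad Q_k(A)\le C\alpha\,t_k\quad(k=1,\dots,m).$$

Proposition 8, with facility set $A$ and zero set-up costs, constructs networks of cost at most $C\alpha^2t_k$. ∎

Taking all $c^k=1$ gives stochastic and min-max metric facility location with hard capacities. Scenarios also resolve a deterministic problem whose unit costs are not metric.

**Corollary 1** *Consider facility location with hard capacities and splittable demands, in which one unit sent from $i$ to $j$ costs $w_j\,\ell(i,j)$ for arbitrary positive rational rates $w_j$. This problem has a polynomial constant-factor approximation.*

*Proof* At the loss of a factor 2, assume $w_j=2^{k_j}$. For each integer $k$ between the least and the greatest $k_j$, let $b^k$ be the demand of the clients with $k_j\ge k$. Put $Q_k(A)=Q(A;b^k,1)$, and let $Q_k=0$ above this range. Since $\sum_{k\le k_j}2^k\le2w_j$, every assignment to $A$ costs at least $\frac12\sum_k2^kQ_k(A)$.

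For the converse, proceed by decreasing $k$. Let $a'$ be the optimal assignment already chosen for $b^{k+1}$, and let $a$ be optimal for $b^k$. Decompose $a-a'$ into paths starting at the clients with $k_j=k$, and a remainder made of cycles and paths between facilities.

Adding the remainder to $a'$ is feasible for $b^{k+1}$, so the remainder has nonnegative cost. Hence adding only the paths to $a'$ gives an optimal assignment for $b^k$, and we choose it. The loads increase by exactly the amounts that end at each facility.

Serve the clients with $k_j=k$ directly from the ends of their paths. Over all $k$ this respects the capacities, and it costs at most

$$\sum_k2^k\big(Q_k(A)+Q_{k+1}(A)\big)\le\tfrac32\sum_k2^kQ_k(A).$$

Part 1 of Theorem 2, with weights $2^k$, completes the proof. ∎

## 6 Conclusions and future research

We have shown that node set-up variables with hard capacities can be rounded independently of the demands, when the network is undirected and the module capacity is at most every node capacity. Convexifying one scenario at a time then loses only a constant factor, however many scenarios share the set-ups.

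The scenarios must share the node capacities. If each scenario could make its own subset of facilities unavailable, the problem with $\ell=0$ and unit demand would contain set cover.

We do not know whether Theorem 1 holds without assumption (1), or when a scenario may combine several module types. It also remains to reduce the constants, and to treat multi-period models in which stock is carried from one period to the next.
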